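# Partitioning Random Graphs with Given Expected Degrees below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan, Goerdt and Lanka showed that a spectral algorithm, given the whole graph and its expected degrees, recovers a planted partition up to $O(n/\overline w)$ vertices. Here the average weight $\overline w$ need only exceed a large constant.

Under the same hypotheses we compute the class of any single vertex in time $n^{1/2+O(1/\ln\overline w)+o(1)}$, without knowing the expected degrees. At most $e^{-\Omega(\overline w)}n$ of the answers are wrong.

Uneven degrees make the problem easier. If the heavy vertices are shared among the classes, $\sqrt n$ can be replaced by $\kappa=\|w\|_1/\|w\|_2$, where $w$ is the weight sequence. Conversely, on symmetric instances with arbitrary weights, $\kappa/\ln^4n$ probes do not suffice to beat random guessing. For power laws with exponent $2<\beta<3$, constant average degree and maximum degree of order $\sqrt n$, the complexity is exactly $n^{(\beta-1)/4+o(1)}$.

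## 1 Introduction

We begin with the random graphs, which are those of [4], and with the way an algorithm may access them. Earlier work is discussed in Subsection 1.2.

### 1.1 The model

Let $V=\{1,\dots,n\}$, let $k\ge2$, and let $D=(d_{ij})$ be a symmetric non-negative $k\times k$ matrix. Every vertex has a weight $w_u>0$. Put $w(S)=\sum_{u\in S}w_u$, $W=w(V)$ and $\overline w=W/n$. The *planted partition* $V_1,\dots,V_k$ is arbitrary subject to $|V_i|\ge\delta n$, and $\psi(u)$ is the class of $u$. Each pair $\{u,v\}$, loops included, is an edge of $G$ independently with probability

$$p_{uv}=d_{\psi(u)\psi(v)}\,w_uw_v/W\le1 .$$

We write $d_u$ for the degree of $u$, to which a loop contributes 1, and $w'_u=\mathbf E[d_u]$. The three restrictions of [4] apply throughout.

1. $D$ is invertible.
2. Every weight is at least $\varepsilon\overline w$.
3. $\overline w$ exceeds a large constant depending on $D,\varepsilon,\delta$.

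The parameters $D,\varepsilon,\delta$ are fixed and $n\to\infty$.

A *probe* asks for the degree of a vertex or for one entry of its adjacency list. A *local algorithm* [21] receives a vertex, makes probes, and returns a class. Runs on different vertices share only a read-only random tape, so any preprocessing is charged to every run. The $n$ answers form a partition, which we compare with the planted one after the best renumbering of the classes. "W.h.p." means with probability $1-o(1)$ over the graph and the tape.

The number of probes will be governed by

$$\kappa=\|w\|_1/\|w\|_2 .$$

Call the weights *balanced* if $w_{\max}^2=O(W)$ and $\sum_{u\in V_i}w_u^2=\Omega(\|w\|_2^2)$ for every $i$. They follow a *power law with exponent* $\beta\in(2,3)$ *and cut-off* $\mu\in(0,1/2]$ if $\overline w=O(1)$, $w_{\max}=\Theta(n^\mu)$, and every class has $\Theta(nh^{1-\beta})$ vertices of weight at least $h$, uniformly for $1\le h\le w_{\max}/2$. The following facts are proved in Subsection 2.2.

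**Lemma 1.**

1. *$w'_u=\Theta(w_u)$, and every class has at least $\delta n/2$ vertices of weight at most $2\overline w/\delta$.*
2. *$\kappa\le\sqrt n$. If $w_{\max}^2=O(W)$, then $\kappa^2=\Omega(\sqrt W)=\Omega(w_{\max})$.*
3. *Power-law weights are balanced and have $\kappa=\Theta(n^{(1-(3-\beta)\mu)/2})$.*

### 1.2 Motivation and related literature

Dasgupta, Hopcroft and McSherry [8] recovered planted partitions in graphs with skewed degrees when all expected degrees are at least polylogarithmic. Coja-Oghlan, Goerdt and Lanka [4, Theorem 3] reached constant degrees, with $O(n/\overline w)$ errors. Their algorithm needs the expected degrees, a requirement that Coja-Oghlan and Lanka [5] removed. Adding a constant to the degrees before normalizing the adjacency matrix was studied in [2, 20, 18]. For assortative models with growing degrees, Gao, Ma, Zhang and Zhou [11] obtained exponentially small error with the best constant in the exponent. All these algorithms read the entire graph.

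In a very large network one may want the classes of only a few vertices. Sublinear algorithms for this purpose count collisions of random walks, an idea of Goldreich and Ron [14]. It led to testers for cluster structure [6, 3] and to clustering oracles [12, 16]. These oracles concern bounded-degree graphs whose clusters are separated by sparse cuts.

Closest to the present paper is the work of Wrzos-Kaminska [22] on colourings planted in a $d$-regular $\lambda$-expander. Her oracle takes time $\tilde O(n^{1/2+O(1/\log(d/\lambda))})$ and errs on an $O(\sqrt{\lambda/d})$ fraction of the vertices. The first running time in Theorem 3 has the same form. It holds, however, for every $D$ and every admissible degree sequence, and comes with exponentially small error.

For constant $k$, all these sublinear algorithms take time at least of order $\sqrt n$. In bounded-degree graphs even testing expansion requires this [13, 3]. We show that the barrier depends on the degree sequence. The quantity $\kappa$ is known from a different problem, that of estimating the number of vertices by random walks [17, 15]. We know of no earlier upper or lower bound in terms of $\kappa$ for recovering a partition.

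### 1.3 Techniques and results

The algorithm splits $V$ into three random sets. Walks move in $X$, they collide in $Y$, and the vertices of $Z$ are classified. It uses integers $t,\ell,r$ and a family $\mathcal F$ of disjoint subsets of $Y$, called *cells*.

In a *step from $y$ into $S$* we draw $j\in\{1,\dots,d_y+t\}$ uniformly until either $j>d_y$ or the $j$-th neighbour of $y$ lies in $S$. In the first case the walk dies, and in the second it moves to that neighbour. A *walk* consists of $\ell$ steps into $X$ followed by one step into $X\cup Y$. To compute $\mathrm{coll}(u,v)$, start $r$ fresh walks from $u$ and another $r$ from $v$. Return the fraction of the $r^2$ pairs that end in a common cell.

**Algorithm 2.**

*Input:* Probe access to $G$, the numbers $n,k$, a budget $r\le n^{O(1)}$, and a vertex $v$.

*Output:* A class for $v$.

1. The tape assigns each vertex to one of $I_1,\dots,I_5$ uniformly. Put $q=\lceil\ln n\rceil$. Let $t\ge2$ be the median degree of $q$ random vertices, rounded up to a power of two, and let $\ell=\lceil25\ln r/\ln t\rceil$. Use Steps 2–5 with $(X,Y)=(I_1,I_2)$ and again with $(X,Y)=(I_3,I_4)$, where $Z=V\setminus(X\cup Y)$.
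2. Sample $u_1,\dots,u_q\in X$. Form the symmetric matrix $\Gamma$ with $\Gamma_{ab}=\mathrm{coll}(u_a,u_b)$ for $a\le b$. Let $\Gamma^+$ be the pseudo-inverse of its best rank-$k$ approximation.
3. For $y\in X$, the vector $\mathrm{dir}(y)$ is $\Gamma^+(\mathrm{coll}(u_a,y))_{a\le q}$, scaled to length 1 if it is non-zero.
4. The *profile* of $z\in Z$ is the average of $\mathrm{dir}(y)$ over $q^2$ independent random neighbours $y\in X$ of $z$, each evaluated afresh. It is $0$ if there is no such neighbour.
5. Sample $q$ vertices of $Z$. Among their profiles choose $k$ centres that minimize the total distance from the sampled profiles to their nearest centres. Label each $z\in Z$ by the centre nearest to its profile.
6. Renumber the second labelling so that it agrees with the first as often as possible on $q$ random vertices of $I_5$. Return the first label of $v$ if it has one, and the second otherwise.

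Directions, profiles and labels are computed only when needed. Each profile has its own segment of the tape. All sampling is by rejection and is cut off after $q^3$ draws. One run thus takes $r\ln^{O(1)}n$ probes, arithmetic operations and cell look-ups. We use three rules for the cells.

- **(A)** The cells are the singletons $\{x\}\subseteq Y$ with $d_x\le t\ln^2n$.
- **(B)** The cells are all singletons in $Y$.
- **(C)** Put $h=\lceil e^{\sqrt{\ln n}}\rceil$, and let $H$ consist of the vertices of $Y$ with at least $h$ neighbours in $Z$. The cells are the $k$ classes found in $G[H]$ with rule (B) and budget $r$. The outer run uses the budget $h^2$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $D,\varepsilon,\delta$, such that w.h.p. Algorithm 2 misclassifies at most $e^{-c\overline w}n$ vertices in each of the following cases.*

1. *The weights are arbitrary, rule (A) is used, and $r\ge(\sqrt n\,\ln^{16}n)^{1+C/\ln\overline w}$.*
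2. *The weights are balanced, rule (B) is used, and $r\ge(\kappa\ln^{16}n)^{1+C/\ln\overline w}$.*
3. *The weights follow a power law, rule (C) is used, and $r\ge\kappa e^{C'\sqrt{\ln n}}$, where $C'$ also depends on the power law.*

*The time per vertex is $r\ln^{O(1)}n$ in cases 1 and 2, and $re^{O(\sqrt{\ln n})}$ in case 3.*

Case 1 has exactly the hypotheses of [4], and the budget $r=\lceil n^{0.6}\rceil$ requires no knowledge of the model. Running it on every vertex gives a randomized version of [4, Theorem 3] with exponentially small error. Recovery is exact once $\overline w>c^{-1}\ln n$. We do not optimize $c$.

Several ingredients are borrowed. A Gram matrix of sampled walk distributions appears in [3], and Step 3 is the usual Nyström extension. The shift by $t$ comes from [2], and scaling to unit length is as in [20]. Splitting the vertices before a vote is as in [19]. The new point is the use of cells on which the collisions concentrate.

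For the lower bound, call an instance *symmetric* if:

- $D$ has one value on the diagonal and one value off it;
- all classes carry the same multiset of weights;
- all $p_{uv}$ are at most $1/2$.

This covers planted bisections and colourings with any admissible shape of the degree sequence. Symmetric instances are balanced, because $w_{\max}$ occurs in every class.

**Theorem 4.** *Take a symmetric instance, with vertex names and adjacency lists in uniformly random order. W.h.p. any local algorithm with at most $\kappa/\ln^4n$ probes per vertex classifies at most $(1/k+o(1))n$ vertices correctly. This holds even if it knows $D$ and the multiset of weights and may probe $w_u$ and $w'_u$.*

The two theorems and Lemma 1 give the following.

**Corollary 5.** *On symmetric instances, the optimal number of probes per vertex is $\kappa^{1+o(1)}$ if $\overline w\to\infty$. For a power law it is*

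$$n^{(1-(3-\beta)\mu)/2+o(1)},$$

*which equals $n^{(\beta-1)/4+o(1)}$ for $\mu=1/2$. The same exponent applies to beating random guessing by a constant and to making at most $e^{-c\overline w}n$ errors.*

For other sequences with bounded $\overline w$, a factor $\kappa^{O(1/\ln\overline w)}$ remains between our bounds. Theorem 3 is proved in Section 3 and Theorem 4 in Section 5.

## 2 Basic facts

### 2.1 Notation

1. $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $e_i$ a standard unit vector.
2. $d(u,S)$ is the number of neighbours of $u$ in $S$, and $e(S)$ is the number of edges inside $S$. Also $X_i=X\cap V_i$.
3. The constants $c,C$ and those in $O,\Omega,\Theta$ may change from line to line. They depend only on $D,\varepsilon,\delta$, except where balanced or power-law weights are explicitly discussed.

We use the Efron–Stein inequality in the following form. If $g$ is a function of independent indicators with means $p_j$, then $\mathbf{Var}[g]\le\sum_jp_j\mathbf E[(\partial_jg)^2]$. Here $\partial_jg$ is the change in $g$ when the $j$-th indicator goes from 0 to 1.

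### 2.2 Proof of Lemma 1

Every class has weight at least $\varepsilon\delta W$, and $D$ has no zero row. Hence $w'_u=\Theta(w_u)$, as in [4]. By Markov's inequality at most $\delta n/2$ vertices have weight above $2\overline w/\delta$.

The second item follows from the Cauchy–Schwarz inequality and from $\|w\|_2^2\le w_{\max}W$. For a power law, $W=\Theta(n)$ and

$$\sum_{u\in V_i}w_u^2=\int_0^\infty2h\,|\{u\in V_i:w_u\ge h\}|\,dh=\Theta(nw_{\max}^{3-\beta}).$$

This gives the third item. □

### 2.3 The random split

W.h.p. every $I_j\cap V_i$ contains at least $\delta n/11$ vertices of weight at most $2\overline w/\delta$. Fix such a split. Then $w(I_j\cap V_i)=\Theta(W)$ and $\mathbf E[d(u,I_j)]=\Theta(w_u)$. By Chernoff bounds, w.h.p. $\sum_ud_u=O(W)$ and

$$cw_u-C\ln n\le d(u,I_j)\le d_u\le C(w_u+\ln n)\quad\text{for all }u,j. \tag{1}$$

In a rejection loop that can succeed at all, each draw therefore succeeds with probability $\Omega(1/\ln n)$. W.h.p. none of the $n^{O(1)}$ such loops is cut off, so we analyse the algorithm without cut-offs.

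At most $n/10$ vertices have degree above $C\overline w$. For $u\in I_j$ the variables $d(u,I_{j+1})$, with indices modulo 5, are independent. Each is at least $c\overline w$ with probability at least $0.99$. So w.h.p. at most $n/10$ vertices have degree below $c\overline w$, and $t=\Theta(\overline w)$. This leaves $O(1)$ powers of two. By a union bound over them, we may treat $t=\Theta(\overline w)$ as a fixed number.

### 2.4 The idea of the collision count

Let $A$ be the adjacency matrix of $G[X]$. For $u\in X$ and $S\subseteq X$ put

$$\hat d_u=d(u,X)+t,\qquad \mathrm{vol}(S)=\sum_{u\in S}\hat d_u,\qquad \pi(S)=\mathrm{vol}(S)/\mathrm{vol}(X).$$

Then $\mathrm{vol}(X)=\Theta(W)$ and $\pi(u)=\Omega(1/n)$. With $\hat D=\mathrm{diag}(\hat d_u)$, a step into $X$ has the substochastic matrix $P=\hat D^{-1}A$. This matrix is similar to $N=\hat D^{-1/2}A\hat D^{-1/2}$. Put $\zeta=\overline w^{-1/23}$.

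**Theorem 6.** *There is a constant $c_0\in(0,1/2]$ such that w.h.p. the following hold.*

1. *$N=\Xi\Lambda\Xi^\top+N'$, where $\Xi$ has $k$ orthonormal columns, $\Lambda$ is symmetric with singular values in $[c_0,1]$, $N'\Xi=0$ and $\|N'\|\le\zeta$.*
2. *Put $\phi(u)=\sqrt{W/\hat d_u}\;\Xi^\top e_u$. There are $\alpha_1,\dots,\alpha_k=\Theta(1)$ such that $\phi_0(u)=\alpha_{\psi(u)}(w_u/\hat d_u)\,e_{\psi(u)}$ satisfies*
$$\sum_u\pi(u)\|\phi(u)-\phi_0(u)\|^2=O(\zeta^2).$$
3. *$\sum_u\pi(u)\big(\|\phi(u)\|^4+(w_u/\hat d_u)^4\big)=O(1)$.*

The proof is in Section 4. The theorem shows that the distribution of a long walk from $u$ is nearly linear in $\phi(u)$, and that the direction of $\phi(u)$ reveals $\psi(u)$. A surviving walk ends at $x\in Y$ with probability about $w_x/W$. Two such walks thus meet with probability about $\kappa^{-2}$, so about $\kappa$ walks produce collisions. We must show that these collisions retain all $k$ coordinates of $\phi$. This is possible because the edges between $X$ and $Y$ are independent of $\phi$.

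By the Cauchy–Schwarz inequality, items 2 and 3 imply

$$\sum_uw_u\|\phi(u)-\phi_0(u)\|=O(\zeta W),\qquad\sum_u\Big(w_u+\frac{w_u^2}{\hat d_u}\Big)\big(1+\|\phi(u)\|^2\big)=O(W). \tag{2}$$

## 3 Proof of Theorem 3

We treat the three rules together.

**Definition 7.** *Let $K\ge1$. We call $\mathcal F$ a $K$-family if it does not depend on the edges between $X$ and $Z$, and there are families of cells $\mathcal F^-,\mathcal F^+$, not depending on any edge that meets $X$, such that w.h.p.:*

1. *$\mathcal F^-\subseteq\mathcal F\subseteq\mathcal F^+$, and each cell of $\mathcal F^-$ lies within one class;*
2. *$\sum_{F\in\mathcal F^+}w(F)^2\le W^2/K^2$;*
3. *$M_i:=\sum_{F\in\mathcal F^-,\,F\subseteq V_i}w(F)^2\ge\max\{n,\;W^2/(K^2\ln^4n)\}$ for every $i$.*

**Proposition 8.** *There is a constant $C_0$ with the following property. If the cells form a $K$-family for both choices of $(X,Y)$, and $r\ge(K\ln^{16}n)^{1+C_0/\ln\overline w}$, then w.h.p. Algorithm 2 misclassifies at most $e^{-c\overline w}n$ vertices.*

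By restriction 3 we may assume $C_0\le\ln\overline w$. Subsections 3.1–3.3 prove the proposition, and Subsection 3.4 applies it.

### 3.1 Where the walks end

The last step goes from $y$ to the cell $F$ with probability $R_{yF}=d(y,F)/(\hat d_y+d(y,Y))$. Let $s_u\in\mathbb R^{\mathcal F}$ be row $u$ of $P^\ell R$. Then $\mathbf E[\mathrm{coll}(u,v)]=\langle s_u,s_v\rangle$. Define the $k\times|\mathcal F|$ matrix $\Psi$ and the vectors $\tilde s_u$ by

$$\Psi=\frac1W\sum_{y\in X}\hat d_y\,\phi(y)R_{y\,\cdot}\,,\qquad\tilde s_u=\Psi^\top\Lambda^\ell\phi(u).$$

By Theorem 6, $s_u-\tilde s_u$ is row $u$ of $\hat D^{-1/2}N'^{\,\ell}\hat D^{1/2}R$. The rows of $R$ have norm at most 1. So the choice of $\ell$ gives

$$\sum_u\pi(u)\|s_u-\tilde s_u\|^2\le\zeta^{2\ell}\le r^{-2}. \tag{3}$$

**Lemma 9.** *W.h.p. all eigenvalues of $\Psi\Psi^\top$ lie between $c/(K^2\ln^4n)$ and $\ln n/K^2$.*

*Proof.* Condition on $G[X]$ and on $\mathcal F^\pm$. The edges between $X$ and $Y$ keep their distribution.

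Column $F$ of $\Psi$ has norm at most $W^{-1}\sum_y\|\phi(y)\|\,d(y,F)$. By (2), this variable has mean $O(w(F)/W)$ and variance $O(w(F)/W^2)$. As $w(F)\ge1$, the second moments sum to $O(K^{-2})$ over $\mathcal F^+$. Markov's inequality gives the upper bound.

For the lower bound, put $g_i(F)=w(F)$ if $F\in\mathcal F^-$ and $F\subseteq V_i$, and $g_i(F)=0$ otherwise. The $g_i$ are orthogonal and $\|g_i\|^2=M_i$. Let $B$ be the $k\times k$ matrix with columns $B_i=(W/M_i)\Psi g_i$. Every $a\in\mathbb R^k$ satisfies

$$\|\Psi^\top a\|^2\ge\sum_i\frac{(a^\top\Psi g_i)^2}{M_i}\ge\frac{\min_iM_i}{W^2}\,\|B^\top a\|^2 .$$

It suffices to show that the least singular value of $B$ is $\Omega(1)$.

Fix $i$. Put $\gamma_x=g_i(F)$ for $x\in F\in\mathcal F^-$, and $\gamma_x=0$ for all other $x\in Y$. Then $\sum_xw_x\gamma_x=M_i$ and $\gamma_x\le\sqrt{M_i}$. We have

$$B_i=\frac1{M_i}\sum_y\hat d_y\,\phi(y)\rho_y,\qquad\rho_y=\frac{\sum_{x\in Y,\,x\sim y}\gamma_x}{\hat d_y+d(y,Y)},$$

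and the $\rho_y$ are independent.

Let $b_y=\mathbf E[1/(\hat d_y+d(y,Y))]$. By Jensen's inequality, $1/(\hat d_y+Cw_y)\le b_y\le1/\hat d_y$. Conditioning on one edge changes the denominator by a factor $1+O(1/t)$. Hence

$$\mathbf E[\rho_y]=(1+O(1/t))\,b_yw_y\,d_{\psi(y)i}\,M_i/W .$$

Using (2) to replace $\phi$ by $\phi_0$, we get

$$\mathbf E[B]=\mathrm{diag}(a_1,\dots,a_k)\,D+O(\zeta),\qquad a_j=\frac{\alpha_j}W\sum_{y\in X_j}b_yw_y^2 .$$

By Cauchy–Schwarz, $\sum_{X_j}b_yw_y^2\ge w(X_j)^2/\sum_{X_j}(\hat d_y+Cw_y)=\Omega(W)$. Since $D$ is invertible and $\zeta$ is small, $\mathbf E[B]$ has least singular value $\Omega(1)$.

It remains to bound the fluctuations. Let $\rho$ be the value of $\rho_y$ without the edge $xy$. Inserting this edge changes it by at most $|\gamma_x-\rho|/\hat d_y$. Moreover $(\gamma_x-\rho)^2\le\sqrt{M_i}(\gamma_x+\rho)$ and $\mathbf E[\rho]=O(w_yM_i/(W\hat d_y))$. The Efron–Stein inequality gives

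$$\hat d_y^{\,2}\,\mathbf{Var}[\rho_y]=O\big(M_i^{3/2}(w_y+w_y^2/\hat d_y)/W\big).$$

By (2), $\mathbf E\|B_i-\mathbf E[B_i]\|^2=O(M_i^{-1/2})=o(1)$. □

### 3.2 The directions

**Lemma 10.** *W.h.p. after Step 2 there are unit vectors $\nu_1,\dots,\nu_k\in\mathbb R^q$ such that the matrix $(\nu_1\cdots\nu_k)$ has least singular value $\Omega(1)$ and*

$$\sum_{y\in X}w_y\,\mathrm{err}(y)\le(O(\zeta)+o(1))W,\qquad\text{where }\ \mathrm{err}(y)=\mathbf E\|\mathrm{dir}(y)-\nu_{\psi(y)}\| .$$

*The expectation is over the fresh walks of Step 3.*

*Proof.* Put $\Sigma=\Lambda^\ell\Psi\Psi^\top\Lambda^\ell$. By Lemma 9 its least eigenvalue $\sigma$ is $\Omega(c_0^{2\ell}/(K^2\ln^4n))$.

Call $u\in X$ *regular* if $\|\phi(u)\|\le\ln n$ and $\|s_u-\tilde s_u\|\le\ln n/r$. By Theorem 6 and (3), the other vertices have $\pi$-measure $O(\ln^{-2}n)$. Their weight is $o(W)$ by Cauchy–Schwarz, and w.h.p. none of them is among $u_1,\dots,u_q$. Since $r\ge K$, a regular vertex has $\|s_u\|,\|\tilde s_u\|\le\ln^2n/K$.

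Let $u,v$ be regular. The mean of $\mathrm{coll}(u,v)$ differs from $\phi(u)^\top\Sigma\phi(v)$ by at most $2\ln^3n/(rK)$. Pairs that share no walk are independent, so the variance is at most

$$\frac{\langle s_u,s_v\rangle}{r^2}+\frac{\|s_u\|^2\|s_v\|+\|s_u\|\|s_v\|^2}r=O\Big(\frac{\ln^6n}{K^3r}\Big).$$

Choose $C_0$ so that $c_0^{-4\ell}=O(r^{C_0/(2\ln\overline w)})$. The assumption on $r$ then gives $c_0^{4\ell}r=\Omega(K\ln^{16}n)$. Therefore

$$\mathbf E\big[(\mathrm{coll}(u,v)-\phi(u)^\top\Sigma\phi(v))^2\big]=O(\sigma^2/\ln^2n). \tag{4}$$

Let $\Phi$ have rows $\phi(u_a)^\top$. The uniform distribution on $X$ is $O(\pi)$. By Theorem 6 and Chebyshev's inequality, w.h.p.

$$\Phi^\top\Phi/q=|X|^{-1}\sum_u\phi_0(u)\phi_0(u)^\top+O(\zeta)+o(1).$$

The main term is diagonal with bounded entries. These entries are also $\Omega(1)$, because half of each $X_i$ has $\hat d_u=O(\overline w)=O(w_u)$. So $J=\sqrt q\,\Phi(\Phi^\top\Phi)^{-1}$ has singular values $\Theta(1)$. Set $\nu_i=Je_i/\|Je_i\|$.

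The matrix $\Gamma_0=\Phi\Sigma\Phi^\top$ has rank $k$, and its non-zero eigenvalues are $\Omega(q\sigma)$. By (4), w.h.p. $\Delta=\Gamma-\Gamma_0$ has norm $o(q\sigma)$. By Weyl's inequality, $\|\Gamma^+\|=O(1/(q\sigma))$, and the projection $\Pi=\Gamma^+\Gamma$ satisfies $\|(I-\Pi)\Gamma_0\|\le2\|\Delta\|$. Thus $\|(I-\Pi)x\|=o(\|x\|)$ for all $x$ in the range of $\Gamma_0$.

Let $y$ be regular, and put $x=J\phi(y)/\sqrt q$. This vector lies in the range of $\Gamma_0$, and $\Gamma_0x=\Phi\Sigma\phi(y)$. By (4), the vector $g=(\mathrm{coll}(u_a,y))_a$ equals $\Gamma_0x+\xi$ with $\mathbf E\|\xi\|=o(\sqrt q\,\sigma)$. Now $\Gamma^+g=\Pi x+\Gamma^+(\xi-\Delta x)$. Hence, uniformly in $y$,

$$\mathbf E\|\sqrt q\,\Gamma^+g-J\phi(y)\|=o(1+\|\phi(y)\|).$$

After scaling two vectors $a,b$ to unit length, their distance is at most $2\|a-b\|/\|b\|$. Apply this with $b=J\phi_0(y)$, which has direction $\nu_{\psi(y)}$ and length $\Theta(w_y/\hat d_y)$. We obtain

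$$w_y\,\mathrm{err}(y)\le C\hat d_y\big(\|\phi(y)-\phi_0(y)\|+o(1+\|\phi(y)\|)\big).$$

Sum over the regular vertices using Theorem 6. For the others use $\mathrm{err}(y)\le2$. □

### 3.3 The profiles

The distribution of a walk depends only on $G[X\cup Y]$. We may therefore condition on this graph, on $\mathcal F$ and on the outcome of Step 2 without affecting the edges between $X$ and $Z$. Put

$$Q_{ij}=\frac{d_{ij}\,w(X_j)}{\sum_ld_{il}\,w(X_l)},\qquad m_i=\sum_jQ_{ij}\nu_j .$$

The matrix $Q$ is $D$ multiplied on both sides by diagonal matrices with entries $\Theta(1)$. Hence the $m_i$ are at mutual distance $\Omega(1)$.

Let $\eta>0$ be a small constant, on which the implied constants below do not depend. Call $z\in Z$ *good* if

$$|d(z,X_j)-\mathbf E[d(z,X_j)]|\le\eta w_z\ \text{ for all }j,\qquad\sum_{y\in X,\,y\sim z}\mathrm{err}(y)\le\eta w_z .$$

By Lemma 10 the last sum has mean at most $\eta w_z/2$ once $\overline w$ is large. Its terms lie in $[0,2]$. By Chernoff bounds, $z$ is bad with probability at most $e^{-2c_1\overline w}$, for some $c_1=c_1(\eta)>0$. These events are independent for different $z$. By Chebyshev's inequality, with probability $1-O(1/n)$ at most $e^{-c_1\overline w}n$ vertices are bad.

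The expected profile of a good $z$ is within $O(\eta)$ of $m_{\psi(z)}$. A profile is an average of $q^2$ independent vectors of norm at most 1. By the bounded differences inequality, w.h.p. every profile is within $\eta$ of its expectation.

W.h.p. the sample in Step 5 has $\Omega(q)$ good vertices from each class and at most $\eta q$ bad ones. Taking one good vertex per class as centres costs $O(\eta q)$, so the optimal centres cost no more. Each $m_i$ is then within $O(\eta)$ of an optimal centre. For small $\eta$ this matches the centres with the classes, and every good vertex is labelled correctly.

Both labellings are therefore correct on all but a small fraction of each $I_5\cap V_i$. So Step 6 w.h.p. finds the right renumbering, and at most $2e^{-c_1\overline w}n$ vertices are misclassified. This proves Proposition 8. □

### 3.4 The three rules

**Rule (A).** Let $\mathcal F^-$ and $\mathcal F^+$ consist of the singletons in $Y$ of weight at most $2\overline w/\delta$ and at most $\overline w\ln^3n$, respectively. The inclusions follow from (1). The sum over $\mathcal F^+$ is at most $W^2\ln^3n/n$, and $M_i=\Omega(n\overline w^2)=\Omega(W^2/n)$. So $\mathcal F$ is a $K$-family with $K=\sqrt{n/\ln^3n}$. This proves case 1.

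**Rule (B).** Take $\mathcal F^\pm=\mathcal F$ and $K=\kappa$, and put $L_i=\sum_{u\in V_i}w_u^2$. Over the random split, $M_i$ has mean $L_i/5$ and variance at most $w_{\max}^2L_i=O(WL_i)$. If $L_i\ge W\ln n$, then w.h.p. $M_i\ge L_i/10$. Otherwise we use $M_i=\Omega(n\overline w^2)$, which gives $M_i\ge W\ge L_i/\ln n$. Since $L_i=\Omega(W^2/\kappa^2)$, we have a $\kappa$-family. This proves case 2.

**Rule (C).** The set $H$ depends only on the edges between $Y$ and $Z$. By (1), it contains all vertices of $Y$ of weight at least $Ch$ and none of weight below $ch$. By the power law and Chernoff bounds for the split, w.h.p.

$$|H\cap V_i|=\Theta(nh^{1-\beta}),\qquad w(H\cap V_i)=\Theta(nh^{2-\beta}),\qquad\sum_{x\in H\cap V_i}w_x^2=\Theta(\|w\|_2^2).$$

For the last estimate, note that each class has $\Theta(nw_{\max}^{1-\beta})\to\infty$ vertices of weight at least $w_{\max}/2$.

Given $H$, the graph $G[H]$ is an instance of the model with matrix $D$ and weights $w_x\,w(H)/W$. It satisfies the restrictions with new constants $\varepsilon,\delta$, and its average weight is $\Theta(h^{3-\beta})$. It is balanced, and its value of $\kappa$ is $O(\kappa)$. By case 2, a budget $\kappa e^{C'\sqrt{\ln n}}$ leaves at most $|H|\exp(-\Omega(h^{3-\beta}))<1$ errors.

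So w.h.p. the computed cells are exactly the sets $H\cap V_i$, and we may analyse the outer run with these sets. They form a $K$-family with $K=\Theta(h^{\beta-2})$. Since $h^2\ge(K\ln^{16}n)^2$, Proposition 8 applies.

It remains to simulate the inner run with probes to $G$.

- To test whether $x\in Y$ lies in $H$, read its list if $d_x\le h\ln n$. Otherwise $x\in H$, by (1).
- Random vertices, random neighbours and steps are obtained by rejection in $G$. This gives the correct distributions and needs no degrees in $G[H]$. By (1) for $G$ and for $G[H]$, each draw succeeds with probability $\Omega(h^{-2})$. We allow $h^2q^3$ draws.
- Degrees in $G[H]$ are needed only for the $q$ vertices sampled in Step 1. By the power law, w.h.p. their lists in $G$ have length at most $h^2$, so we can read them.
- We use $\ln n$ in place of $\ln|H|=(1-o(1))\ln n$, which affects no estimate.

The total time is $rh^{O(1)}$. This proves case 3. □

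## 4 Proof of Theorem 6: The spectrum of $N$

We separate small and large coordinates, in the spirit of [10], and treat the large ones by level sets, as in [1]. The following lemma is proved in Subsection 6.1.

**Lemma 11.** *W.h.p. $\sum_u\pi(u)(w_u/\hat d_u)^4=O(1)$, and every $S\subseteq X$ satisfies*

$$e(S)\le C\,\mathrm{vol}(S)\big(\pi(S)^{1/4}+1/t\big).$$

By Cauchy–Schwarz, the first assertion gives

$$\sum_{u\in S}w_u^2/\hat d_u=O\big(W\pi(S)^{1/2}\big). \tag{5}$$

### 4.1 The first two items

Let $N_0=\hat D^{-1/2}\mathbf E[A]\hat D^{-1/2}$. We claim that $\|N-N_0\|\le\zeta$.

For $y,z\in\{\pm1\}^X$, the variable $y^\top(A-\mathbf E[A])z$ is a sum of independent bounded terms and has variance $O(W)$. By Bernstein's inequality and a union bound, w.h.p.

$$\max_{y,z}\;y^\top(A-\mathbf E[A])z=O(\sqrt{nW})=O(W/\sqrt{\overline w}). \tag{6}$$

Let $f$ satisfy $\sum_u\hat d_uf_u^2=1$, and put $\tau=\overline w^{1/22}$. Let $L=\{u:f_u^2>\tau^{10}/\mathrm{vol}(X)\}$, so that $\pi(L)\le\tau^{-10}$. By (6), the pairs with both ends outside $L$ contribute $O(\tau^{10}/\sqrt{\overline w})=O(1/\tau)$ to $|f^\top(A-\mathbf E[A])f|$.

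By Cauchy–Schwarz and (5), the pairs meeting $L$ contribute to $|f^\top\mathbf E[A]f|$ at most

$$\frac CW\sum_{u\in L}w_u|f_u|\sum_{v\in X}w_v|f_v|=O(\pi(L)^{1/4})=O(1/\tau).$$

Now consider their contribution to $|f^\top Af|$. If $|f_u|$ and $|f_v|$ differ by a factor above $\tau$, then $|f_uf_v|\le(f_u^2+f_v^2)/\tau$. Such pairs contribute at most $2/\tau$.

The remaining pairs lie in $L'=\{u:f_u^2>\tau^8/\mathrm{vol}(X)\}$ and satisfy $|f_uf_v|\le\tau\min\{f_u^2,f_v^2\}$. We have $\pi(L')\le\tau^{-8}$. By Lemma 11 these pairs contribute at most

$$2\tau\int_0^\infty e\big(L'\cap\{f^2>s\}\big)\,ds\le C\tau(\tau^{-2}+t^{-1})\int_0^\infty\mathrm{vol}\{f^2>s\}\,ds=O(1/\tau).$$

So $\|N-N_0\|=O(1/\tau)$, which is at most $\zeta$ for large $\overline w$.

Put $\alpha_i=\big(W/\sum_{u\in X_i}w_u^2/\hat d_u\big)^{1/2}$. The sum is $O(W)$ by (5) and is at least $w(X_i)^2/\mathrm{vol}(X)$. Thus $\alpha_i=\Theta(1)$. Let column $i$ of $\Xi_0$ have entries $\alpha_iw_u/(W\hat d_u)^{1/2}$ on $X_i$ and $0$ elsewhere. These columns are orthonormal, and

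$$N_0=\Xi_0\tilde D\,\Xi_0^\top,\qquad\tilde D_{ij}=d_{ij}/(\alpha_i\alpha_j).$$

The singular values of $\tilde D$ are $\Theta(1)$. By Weyl's inequality, $N$ has $k$ eigenvalues of modulus at least some $c_0\in(0,1/2]$, and the others have modulus at most $\zeta$. Also $\|N\|\le1$, as $P$ is substochastic.

Let $\Pi$ project onto the span of the $k$ leading eigenvectors. Then $\|(I-\Pi)N_0\|\le2\zeta$, and so $\|(I-\Pi)\Xi_0\|=O(\zeta)$. Take $\Xi=\Pi\Xi_0(\Xi_0^\top\Pi\Xi_0)^{-1/2}$ and $\Lambda=\Xi^\top N\Xi$. Item 1 follows. We also get $\|\Xi-\Xi_0\|_F=O(\zeta)$, which is item 2.

### 4.2 The third item

Let $x$ be one of the $k$ leading unit eigenvectors, and put $f_u=|x_u|/\sqrt{\pi(u)}$. Then $f$ has norm 1 in $L^2(\pi)$, and $c_0f\le Pf$. For $s>0$ let $S=\{f>s\}$, so that $\pi(S)\le s^{-2}$. Since $P$ is substochastic,

$$c_0\,(f-s/c_0)_+\le\mathbf 1_S\,P(f-s)_+ .$$

By (5), the restriction of $N$ to $S\times S$ has norm at most $\zeta+C/s$. This is at most $c_0^4$ once $s$ and $\overline w$ exceed suitable constants. Hence

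$$\|(f-s/c_0)_+\|_{L^2(\pi)}\le c_0^3\,\|(f-s)_+\|_{L^2(\pi)} .$$

Iteration gives $\|(f-s)_+\|_{L^2(\pi)}=O(s^{-3})$, and so $\pi\{f>2s\}=O(s^{-8})$. Thus $f$ has bounded fourth moment. Up to the factor $W/\mathrm{vol}(X)$, the quantity $\|\phi(u)\|^2$ is the sum of $f_u^2$ over the $k$ eigenvectors. Together with Lemma 11 this proves item 3. □

## 5 Proof of Theorem 4

As in [13], we show that the explorations from two vertices do not meet. The additional difficulty is that heavy vertices in the two explorations may be joined by many unread edges. These edges affect the degrees that the algorithm sees.

Identify the vertices with pairs $(a,i)$, where $i\in\mathbb Z_k$ is the class and the weight depends only on the *index* $a\le n/k$. The *shift* $(a,i)\mapsto(a,i+1)$ preserves all edge probabilities. The algorithm sees random names in place of these pairs.

Fix the tape and two distinct names $u,v$, and run the algorithm on both. A *move* either uses a new name or reads an unknown list position. The first two moves use $u$ and $v$. The vertex obtained in a move is *touched*, and we reveal its weight, expected degree and degree for free. If it was read from the list of $x$, we also reveal the position of $x$ in its own list. There are at most $m=5\kappa/\ln^4n$ moves.

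A *history* records all answers together with the true identities of the touched vertices. Let $U$ be the set of touched vertices and $T$ the graph of edges read. Let $r_x$ be the degree of $x$ in $T$, and put $j_x=d_x-r_x$ and $\vartheta=1/(\kappa\ln^3n)$. A history is *good* if:

1. every move yields a vertex with a new index;
2. $w(U)\le\vartheta W$;
3. $|d_x-w'_x|\le\sqrt{w_x}\ln n$ for all $x\in U$.

In a good history $T$ is a forest, with $u$ and $v$ in different trees.

Let $x\in U$. At least $n/k$ vertices $y$ have $p_{xy}>0$, and $d_x$ exceeds half their number by at most $o(n)$. Each of them has $p_{xy}=\Omega(w_x/n)$. Since $|U|=o(n)$, a good history satisfies

$$\sum_{y\notin U\cup S}\frac{p_{xy}}{1-p_{xy}}=\Omega(w_x)\quad\text{whenever }|S|\le d_x. \tag{7}$$

**Lemma 12.** *W.h.p. the history is good.*

*Proof.* By Bernstein's inequality, w.h.p. condition 3 holds for all vertices of $G$.

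Suppose the history so far is good. We claim that the next move yields any given $y$ with probability $O(w_y/W)$ if $y\notin U$, and $O(w_y\ln n/W)$ if $y\in U$. For a new name this follows from restriction 2.

Suppose instead that a position in the list of $x$ is read. Given the history, $G$ is conditioned only on containing $T$ and on the degrees in $U$. The probability of such a graph is proportional to the product of $p_e/(1-p_e)$ over its edges. The position holds a uniformly random one of the $j_x$ unread neighbours.

Let $y\notin U$ or $y=x$. In a graph with the unread edge $xy$, replace this edge by an edge from $x$ to an untouched non-neighbour. By (7), the resulting graphs together are $\Omega(W/w_y)$ times as likely as the original. Each graph results in at most $j_x$ ways. So $xy$ is an unread edge with probability $O(j_xw_y/W)$.

For $y\in U\setminus\{x\}$, replace $xy$ by one such edge at $x$ and one at $y$. The factor is now $\Omega(W)$, and each graph results in at most $j_xd_y$ ways. So the probability is $O(j_xd_y/W)$, where $d_y=O(w_y\ln n)$. Dividing by $j_x$ proves the claim.

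The vertices whose index occurs in $U$ have weight at most $k\vartheta W$. So the probability that some move from a good history violates condition 1 is $O(m\vartheta\ln n)=o(1)$. The expected weight added by all moves from good histories is $O(mW/\kappa^2)=O(\vartheta W/\ln n)$. Markov's inequality gives condition 2. □

Given $U$ and $T$, let $S_x$ count the edges at $x$ outside $T$ in an unconditioned copy of $G$. The next lemma is proved in Subsection 6.2.

**Lemma 13.** *Uniformly over good histories,*

$$\mathbf{Pr}[S_x=j_x\text{ for all }x\in U]\le(1+o(1))\prod_{x\in U}\mathbf{Pr}[S_x=j_x].$$

A complete good history $\omega$ has probability

$$\mathbf P(\omega)=\frac{(n-|U|)!}{n!}\prod_{e\in T}p_e\prod_{x\in U}\frac{j_x!}{d_x!}\cdot\mathbf{Pr}[S_x=j_x\text{ for all }x\in U].$$

Define $\mathbf Q(\omega)$ by replacing the last factor with $\prod_x\mathbf{Pr}[S_x=j_x]$. This is the probability of $\omega$ in an experiment where each newly touched $x$ receives a private, randomly ordered list. That list contains the vertex from which $x$ was reached, if any, and every other $y$ independently with probability $p_{xy}$. In particular, $\mathbf Q$ has total mass at most 1 on good histories. By Lemmas 12 and 13,

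$$\sum_{\omega\text{ good}}|\mathbf P(\omega)-\mathbf Q(\omega)|=o(1). \tag{8}$$

Fix a renumbering of the output classes. Let $\chi_u$ be the indicator that $u$ is classified correctly, minus $1/k$. Apply the shift to the tree of $u$ alone. All indices are distinct, so this permutes the good histories. It preserves $\mathbf Q$, everything the algorithm sees, and the class of $v$, while it advances the class of $u$. Summing over orbits gives $\sum_{\omega\text{ good}}\mathbf Q(\omega)\chi_u\chi_v=0$.

By (8) and Lemma 12, $\mathbf E[\chi_u\chi_v]=o(1)$, uniformly in the names and the tape. Thus $n^{-1}\sum_u\chi_u$ tends to 0 in $L^2$. A union bound over the $k!$ renumberings completes the proof. □

## 6 Technical lemmas

### 6.1 Proof of Lemma 11

For non-empty $S\subseteq X$ put $x_S=2|S|\ln(e|X|/|S|)$ and $L=\ln(e/\pi(S))$. Then $\sum_Se^{-x_S}=o(1)$. We have $t|S|\le\mathrm{vol}(S)$ and $t|X|\le\mathrm{vol}(X)$. Since $z\ln(e\,\mathrm{vol}(X)/z)$ increases for $z\le\mathrm{vol}(X)$, it follows that

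$$x_S\le2L\,\mathrm{vol}(S)/t .$$

The number of edges of $G[X]$ meeting $S$ is at most $\mathrm{vol}(S)$ and has mean $\Omega(w(S))$. It falls below half its mean minus $x_S$ with probability at most $e^{-x_S}$. So w.h.p.

$$w(S)\le CL\,\mathrm{vol}(S)\quad\text{for all }S. \tag{9}$$

For $S=\{u:w_u/\hat d_u>z\}$ this gives $\pi(S)\le e^{1-z/C}$, which proves the moment bound.

For an integer $\lambda\ge1$, the exponential Markov inequality gives

$$\mathbf{Pr}\big[\lambda\,e(S)\ge e^\lambda\,\mathbf E[e(S)]+x_S+\lambda\big]\le e^{-x_S-\lambda}.$$

W.h.p. none of these events occurs for any $S$ and $\lambda$. By (9), $\mathbf E[e(S)]=O(w(S)^2/W)=O(L^2\pi(S)\mathrm{vol}(S))$. Taking $\lambda=\lceil L/2\rceil$ yields

$$e(S)\le CL\,\pi(S)^{1/2}\,\mathrm{vol}(S)+4\,\mathrm{vol}(S)/t+1 .$$

Finally, $L\pi(S)^{1/4}=O(1)$ and $\mathrm{vol}(S)\ge t$. □

### 6.2 Proof of Lemma 13

We use two known results.

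**Fact 14** (Finner [9]). *Let $g_1,\dots,g_s$ be non-negative functions of independent random variables, with each variable entering at most two of them. Then $\mathbf E\prod_ig_i\le\prod_i(\mathbf E g_i^2)^{1/2}$.*

**Fact 15** (Darroch [7]). *A sum of independent indicators has a unimodal distribution, and each mode is within 1 of the mean.*

Write $S_x=\xi_x+S'_x$, where $\xi_x$ counts the edges into $U$ and $S'_x$ those into $V\setminus U$. The $S'_x$ are independent of each other and of the $\xi_x$. Let $f_x$ be the probability function of $S'_x$, and put $g_x=f_x(j_x-\xi_x)$. We must compare $\mathbf E\prod_xg_x$ with $\prod_x\mathbf Eg_x$.

Each pair inside $U$ enters at most two of the $g_x$. Also $\sum_x(r_x+1)\le3m$ and $m\vartheta=5/\ln^7n$. By Fact 14, it suffices to prove

$$\mathbf E[g_x^2]\le(\mathbf E g_x)^2\exp\big(C(r_x+1)\,\vartheta\ln^6n\big). \tag{10}$$

Drop the subscript $x$ and put $\gamma(s)=f(j-s)/f(j)$. Note that $\mathbf E\xi=O(w\vartheta)$.

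*Case 1: $w\le(r+1)\ln^4n$.* Adding one neighbour and using (7) gives $if(i)\ge cwf(i-1)$ for $1\le i\le j$. In particular $f(j)>0$. As $j=O(w\ln n)$, we get $\gamma(s)\le(C\ln n)^s$. Therefore

$$\mathbf E[\gamma(\xi)^2]\le\exp(C^2\ln^2n\;\mathbf E\xi),\qquad\mathbf E[\gamma(\xi)]\ge\mathbf{Pr}[\xi=0]\ge\exp(-2\,\mathbf E\xi).$$

These bounds imply (10).

*Case 2: $w>(r+1)\ln^4n$.* By Lemma 1, $\sqrt w=O(\kappa)$, so $w\vartheta=o(\sqrt w)$. Since $\mathbf ES'=w'-O(w\vartheta)$, condition 3 gives

$$|j-\mathbf ES'|\le a:=r+2\sqrt w\ln n=o(w).$$

Put $\theta=C_1a/w=o(1)$, with a large constant $C_1$. The distributions proportional to $f(i)e^{\pm\theta i}$ are again those of sums of independent indicators. All $p_{xy}$ are at most $1/2$, so their means lie at least $3a$ above and below $\mathbf ES'$, respectively. By Fact 15,

$$f(i-1)\le e^\theta f(i)\ \text{ for }i\le j,\qquad f(i-1)\ge e^{-\theta}f(i)\ \text{ for }i\ge j-a .$$

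Thus $\gamma(s)\le e^{\theta s}$ for all $s\ge0$, and $\gamma(s)\ge e^{-\theta s}$ for $s\le a$. Moreover

$$|\gamma(s+1)-\gamma(s)|\le2\theta e^{2\theta s}\quad\text{for all }s\ge0 .$$

For $s\le a$ this follows from the two ratio bounds. For $s>a$ it follows from the upper bound on $\gamma$, because $\theta e^{\theta a}\ge\theta e^{\ln^2n}\ge1$.

Since $a=O(\kappa\ln n)$, we have $\theta\,\mathbf E\xi=O(a\vartheta)=o(1)$. The Efron–Stein inequality now gives

$$\mathbf{Var}[\gamma(\xi)]\le4\theta^2\,\mathbf E[\xi]\,\mathbf E[e^{4\theta\xi}]=O(\vartheta a^2/w)=O\big(\vartheta(r+\ln^2n)\big).$$

Finally $1/\theta\le a$, so Markov's inequality gives $\mathbf E[\gamma(\xi)]\ge e^{-1}\mathbf{Pr}[\xi\le1/\theta]\ge1/3$. This proves (10). □
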